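# Square-root Batch Complexity for Gaussian Process Optimization with Local Termination Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Batched variants of GP-UCB extend a batch for as long as the posterior variance provably stays within a constant factor of its value at the start of the batch. Calandriello et al. (2020) certify this with a *global* rule, which uses a number of batches linear in the information gain $\gamma_T$. They also propose a tighter *local* rule. It produces larger batches in experiments, but has no better guarantee.

In this paper, we determine the worst-case number of batches of the local rule, up to a logarithm. For every bounded kernel and every fixed decision set, GP-BUCB with the local rule uses $O(\sqrt{\gamma_T}\log T)$ batches, and on some instances it uses $\Omega(\sqrt{\gamma_T})$. The global rule uses $\Omega(\gamma_T)$ batches on every run. Freezing the dictionary of a sparse GP during a batch destroys the gain, and we show that an append-only dictionary preserves it. The resulting algorithm has GP-UCB's regret guarantee, runs in near-linear time, and uses $\widetilde O(\sqrt{d_{\rm eff}})$ batches instead of $\widetilde O(d_{\rm eff})$.

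## 1 Introduction

In Gaussian process (GP) optimization, a learner maximizes an unknown function $f$ over a decision set $\mathcal A$ using noisy evaluations. When evaluations can run in parallel, the learner repeats three operations:

1. it selects candidates one at a time, using only the feedback from earlier batches;
2. it closes the batch when a *termination rule* fires;
3. it evaluates the whole batch and updates its model.

The experimental time is then proportional to the number of batches $B$, rather than to the number of evaluations $T$.

**Global termination.** GP-BUCB (Desautels et al., 2014) selects candidates with an upper confidence bound (UCB). Within a batch the mean is frozen, while the variance keeps shrinking. The analysis of GP-UCB (Srinivas et al., 2010) carries over provided no variance shrinks by more than a factor $C$ during the batch. Desautels et al. enforce this by monitoring a product over the selected candidates. The BBKB algorithm (Calandriello et al., 2020) monitors a sum. Both rules track the *total* information in the batch.

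**Local termination.** Total information is a pessimistic proxy, since a batch can spread a lot of it over many directions without halving the variance in any one. Calandriello et al. (2020, Sec. 4) therefore also give a rule that tests each candidate separately, and they observe that it yields larger batches. We ask how large this gain is. It could be a constant factor, it could remove the dependence on $\gamma_T$ altogether, or it could lie in between.

**State of the art.** To our knowledge, all general bounds on the number of batches under such rules are at least linear in $\gamma_T$. This is the case for rarely switching OFUL (Abbasi-Yadkori et al., 2011), for BBKB, and for the low-switching algorithm of Calandriello et al. (2022). The argument is that each batch multiplies a determinant by a constant, and it does not use how the candidates were chosen. When the decision set changes adversarially, a nearly linear dependence on the dimension is unavoidable (Ruan et al., 2021).

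Direction-wise criteria have appeared elsewhere. Chan et al. (2021) count the rounds of a parallel linear bandit in which the design matrix doubles. They obtain a bound linear in the dimension in general, and sharper bounds under geometric assumptions. Zhou (2026) uses a Rayleigh-quotient rule to cope with privacy noise.

Other approaches do not control the variance ratio. Takeno and Iwazaki (2026) analyze Thompson sampling with a fixed batch size. Elimination algorithms attain near-optimal regret with only $O(\log\log T)$ batches, on a grid computed from the horizon (Li and Scarlett, 2022; Ma et al., 2026). We do not improve on that count. Our subject is the UCB algorithms above, which need no horizon and keep a valid UCB at every step.

**Contributions.** We show that the local rule takes the square root of the number of batches. First, we prove $B=O(\sqrt{\gamma_T}\log T)$, with no assumption on the size or geometry of $\mathcal A$. The proof combines the greediness of UCB selection with a new bound on the effect of feedback on the candidates selected after it. Second, we prove the same bound for a sparse GP that runs in near-linear time. Finally, we show that the square root is tight. We also show that the count becomes linear, up to a logarithm, if the rule is global, if the dictionary is frozen, or if $C$ is below an explicit threshold.

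## 2 Preliminaries

**Setting.** The kernel $k$ has feature map $\phi$ and RKHS $\mathcal H$, and satisfies $0<k(x,x)\le\kappa^2$. We assume $\|f\|_{\mathcal H}\le F$. Candidate $x_t$ produces feedback $y_t=f(x_t)+\eta_t$, with $\eta_t$ i.i.d. $\mathcal N(0,\xi^2)$. The regret is $R_T=\sum_{t\le T}(f^\star-f(x_t))$, where $f^\star=\max_{\mathcal A}f$. We assume that maxima over $\mathcal A$ are attained and that ties are broken in a fixed order.

Fix $\lambda>0$ and write $\bar\sigma^2=\kappa^2/\lambda$. With $K_t$ the kernel matrix of $x_1,\dots,x_t$, let
$$\gamma_t=\log\det(I+K_t/\lambda),\qquad d_{\rm eff}=\operatorname{Tr}\big(K_T(K_T+\lambda I)^{-1}\big).$$
Here $\gamma_T$ refers to the candidates actually selected. It is at most twice the maximal information gain, and it equals $d_{\rm eff}$ up to a logarithmic factor (Calandriello et al., 2017).

**Exact and sparse posteriors.** Let $P_1\preceq P_2\preceq\cdots$ be orthogonal projections on $\mathcal H$, and record candidate $x_t$ as $\psi_t=P_t\phi(x_t)$. Define
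$$V_t=\lambda I+\sum_{i\le t}\psi_i\psi_i^\top,\qquad \theta_t=V_t^{-1}\sum_{i\le t}y_i\psi_i,$$
$$\mu_t(x)=\langle\theta_t,\phi(x)\rangle,\qquad \sigma_t(x)=\|\phi(x)\|_{V_t^{-1}},$$
where $\|v\|_V^2=\langle v,Vv\rangle$. The choice $P_t=I$ gives the exact posterior, in the scaling of Calandriello et al. (2020). We use a confidence width of the same form as theirs,
$$\beta_t=2\xi\sqrt{\Gamma_t+\log(1/\delta)}+(1+\sqrt2)\sqrt\lambda F,\qquad \Gamma_t=\sum_{i\le t}\log\big(1+\sigma_{i-1}^2(x_i)\big).$$
For the exact posterior, $\Gamma_t=\gamma_t$.

**Termination rules.** Suppose the current batch consists of steps $s+1,\dots,t$. Its information, measured relative to the start of the batch, is
$$M_{s,t}=V_s^{-1/2}(V_t-V_s)V_s^{-1/2}.$$
Each rule below closes the batch as soon as its statistic exceeds $C$.

| Rule | Statistic |
|---|---|
| ratio | $\max_x\sigma_s^2(x)/\sigma_t^2(x)$ |
| local | $1+\max_x\sum_{i=s+1}^t\langle\phi(x),V_s^{-1}\psi_i\rangle^2/\sigma_s^2(x)$ |
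| spectral | $1+\lVert M_{s,t}\rVert$ |
| global | $1+\operatorname{Tr}M_{s,t}$ |
| product | $\det(I+M_{s,t})$ |

For the exact posterior, the inner product in the local rule is the posterior covariance of $x$ and $x_i$, and $\operatorname{Tr}M_{s,t}=\sum_i\sigma_s^2(x_i)$. The local and global rules are thus those of Calandriello et al. (2020, Lems. 3 and 1), written for variances as in their proofs. The product rule is that of Desautels et al. (2014).

Each statistic in the table is at most the next one (Appendix A). We say that a rule is *of local type* if it lies between the ratio rule and the spectral rule. That is, it always closes the batch when the ratio statistic exceeds $C$, and never closes it while the spectral statistic is at most $C$. The first three rules are of local type.

## 3 Batch GP Optimization with Local Termination

### 3.1 The algorithm

**Algorithm 1.** *Input: $C$, $a\ge\sqrt C$, $\delta$, and a termination rule.* Set $s=0$, $q=\log(e/\delta)$ and $\mathcal S_0=\emptyset$. Write $\alpha_s=a\beta_s$. For $t=1,2,\dots$:

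1. Select $x_t=\arg\max_{x\in\mathcal A}\ \mu_s(x)+\alpha_s\sigma_{t-1}(x)$.
2. *Exact version:* set $P_t=I$.
   *Sparse version:* $P_t$ is the projection on the span of the dictionary $\mathcal S_t$. Let $r_t=(I-P_{t-1})\phi(x_t)$. Obtain $\mathcal S_t$ by adding $x_t$ to $\mathcal S_{t-1}$ with probability $\pi_t=\min\{1,q\|r_t\|^2/\lambda\}$.
3. Update $V_t$ with $\psi_t=P_t\phi(x_t)$.
4. If the rule fires, collect $y_{s+1},\dots,y_t$, compute $\theta_t$, and set $s\leftarrow t$.

The exact version is GP-BUCB. The sparse version differs from BBKB in two ways. Its dictionary can grow inside a batch, which requires no feedback. Moreover, old candidates are never re-embedded, so $V_t$ is non-decreasing, as our analysis requires.

Growing dictionaries were used for sequential kernel UCB by Zenati et al. (2022). Sampling proportionally to the residual comes from low-rank approximation (Deshpande and Vempala, 2006; Bhaskara et al., 2019).

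### 3.2 Batch analysis

**Theorem 1.** *Let $C>1+\bar\sigma^2$, $T\ge2$ and $\delta\in(0,1)$. Run either version of Algorithm 1 with a rule of local type. With probability at least $1-6\delta$, the number of batches in the first $T$ steps satisfies*
$$B\le c_1\,(1+\sqrt{\gamma_T})\,\log(T/\delta),$$
*where $c_1$ depends only on $C$ and $\bar\sigma$.*

An explicit bound is given in (13). For the linear kernel in dimension $d$, the guarantee changes from $O(d\log T)$ to $O(\sqrt d\,\log^{3/2}T)$. For the Gaussian kernel it changes from $O(\log^{d+1}T)$ to $O(\log^{(d+3)/2}T)$. When the information gain grows polynomially in $T$, as for Matérn kernels, the exponent is halved.

**Proof sketch.** The first observation is that a batch cannot close until its own candidates have reduced each other's variance by a constant in total.

**Lemma 1.** *Let $C>1+\bar\sigma^2$, and let $\tau$ be the first step after $s$ with $1+\|M_{s,\tau}\|>C$. Then*
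$$\sum_{t=s+1}^{\tau}\sigma_s(x_t)\big(\sigma_s(x_t)-\sigma_{t-1}(x_t)\big)\ \ge\ \frac{(C-1-\bar\sigma^2)^2}{4C}.$$

Call $m=\sum_{t=s+1}^\tau\sigma_s^2(x_t)$ the *mass* of the batch. By Lemma 1, some candidate has lost a fraction $\Omega(1/m)$ of its exploration bonus by the time it is selected. It is still the maximizer at that time, so the *maximum* of the UCB has dropped by at least as much.

Without feedback, the maximum could only decrease, and it stays above $f^\star$. Grouping candidates by the scale of their variance would then give $\sum_b1/m_b=\widetilde O(1)$, where $b$ ranges over batches. The usual determinant argument gives $\sum_bm_b=O(\gamma_T)$. By Cauchy–Schwarz,
$$B^2\le\sum_bm_b\cdot\sum_b\frac1{m_b}=\widetilde O(\gamma_T).$$

The difficulty is that feedback can raise the UCB again. The drops we count have relative size about $1/\sqrt{\gamma_T}$, whereas confidence intervals allow jumps of constant relative size. We split the jump in two parts.

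**Lemma 2.** *Let $s'\le i\le s$ and $X=\|\theta_s-\theta_{s'}\|_{V_i}$. There are numbers $(\zeta_t)_{t>s}$ such that, for all $t>s$ and $\tau>s$,*
$$\mu_s(x_t)-\mu_{s'}(x_t)\le X\sqrt{\sigma_i^2(x_t)-\sigma_s^2(x_t)}+\zeta_t,\qquad \sum_{t=s+1}^\tau\zeta_t^2\le\|M_{s,\tau}\|\,X^2.$$

The first part is large only where the variance has dropped, and there the smaller bonus offsets it. The second part can be large at a single candidate. However, its sum of squares is controlled by the *norm* of $M_{s,\tau}$ rather than its trace, so it is small on average over the batch. It remains to bound the total movement of the mean.

**Lemma 3.** *For either version of Algorithm 1 and any termination rule, the following hold with probability at least $1-6\delta$.*

*(a) For all $t\le T$, $\|f-\theta_t\|_{V_t}\le\beta_t$. Hence $|f(x)-\mu_t(x)|\le\beta_t\sigma_t(x)$ for all $x$.*

*(b) For all $n$ and all $1\le s_1<\dots<s_n\le T$,*
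$$\sum_{j<n}\|\theta_{s_{j+1}}-\theta_{s_j}\|_{V_{s_j}}^2\le3\beta_{s_n}^2+4\xi^2n\log(T/\delta).$$

*(c) $\Gamma_T\le38\gamma_T+12$, and in the sparse version $|\mathcal S_T|\le q(6\gamma_T+1)$.*

By part (b), all the updates together cost about as much as one confidence radius, plus a logarithmic term per update. Appendix C combines the three lemmas.

### 3.3 Regret and computational analysis

**Theorem 2.** *Under the assumptions of Theorem 1, and on the same event, every step $t\le T$ satisfies $f^\star-f(x_t)\le2a\beta_{t-1}\sigma_{t-1}(x_t)$. Consequently*
$$R_T\le2a\beta_T\sqrt{(1+\bar\sigma^2)\,T\,\Gamma_T},\qquad \Gamma_T\le38\gamma_T+12.$$
*If $|\mathcal A|=A$ is finite, the sparse version with the local rule or the ratio rule uses $O(TAq(1+\gamma_T))$ arithmetic operations and $O(Aq(1+\gamma_T))$ kernel evaluations.*

**Discussion.** The regret bound is the $O(\gamma_T\sqrt T)$ bound of GP-UCB and BBKB. The runtime $\widetilde O(TAd_{\rm eff})$ is within BBKB's $\widetilde O(TAd_{\rm eff}^2)$, and is near-linear whenever $d_{\rm eff}$ is polylogarithmic. The reduction in batches therefore costs nothing in either rate.

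Theorem 1 does rely on the frequentist width, through $\beta_t^2\ge4\xi^2\Gamma_t$. We make no claim for the smaller widths used in Bayesian analyses.

## 4 Lower Bounds

In this section we show that the square root cannot be improved, and that the main hypotheses of Theorem 1 are needed.

**Tightness of the square root.** The next result covers the ratio rule, which waits as long as any rule of local type can.

**Theorem 3.** *Let $\lambda=\kappa=1$, $C\ge3$ and $n\ge25$. There is a set of $d\le33Cn^2$ candidates in $\mathbb R^d$ with the following property. For the linear kernel, $f=0$, any $\xi,F,\delta$ and any $T\ge d$, the exact version with any rule of local type satisfies*
$$B\ \ge\ n\ \ge\ \sqrt{\frac{\gamma_T}{33C\log(1+T/d)}}$$
*with probability at least $1-2d^2e^{-n/4}$.*

At $T=d$ this gives $B=\Omega(\sqrt{\gamma_T})$. We leave open whether the logarithm in Theorem 1 is necessary.

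**Global rules, frozen dictionaries and small thresholds.** Each of these three changes brings back a linear count.

**Proposition 1.** *The following hold on every run.*

*(i) The exact version with the global rule or the product rule has $B\ge\gamma_T/(C-1+\bar\sigma^2)$.*

*For the next two parts, assume that the features $\phi(x)$ are pairwise orthogonal with norm $\kappa$.*

*(ii) BBKB with any termination rule has $B\ge\gamma_T/\log(1+T\bar\sigma^2)-1$.*

*(iii) If $C<1+\bar\sigma^2$, the exact version with a rule of local type has $B\ge\gamma_T/\log(1+T\bar\sigma^2)$.*

Since $\gamma_T$ depends on the run, we also compare the rules on a common instance. Take the exact version with $d$ orthonormal candidates, $f=0$, $\lambda=1$ and $a=C=3$. A new candidate has UCB $\alpha_s$. Under Lemma 3(a), an already selected one has UCB at most $(\alpha_s+\beta_s)/\sqrt2<\alpha_s$. So under any rule the first $d$ steps select all the candidates, and $d\log2\le\gamma_T\le d\log(1+T)$ for $T\ge d$. The global rule then uses $\Omega(d)$ batches, and the local rule uses $\widetilde O(\sqrt d)$.

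## Appendix A: Controlling Posterior Ratios

### A.1 Preliminary results

For $i\le t$, the operator $V_i$ preserves $\operatorname{Im}P_t$ and equals $\lambda I$ on its orthogonal complement. Moreover, $\theta_i\in\operatorname{Im}P_t$. In particular,
$$\sigma_{t-1}^2(x_t)=\|\psi_t\|^2_{V_{t-1}^{-1}}+\|\phi(x_t)-\psi_t\|^2/\lambda.\tag{1}$$
By the matrix determinant lemma,
$$\log\det(I+M_{s,t})=\sum_{i=s+1}^t\log\big(1+\|\psi_i\|^2_{V_{i-1}^{-1}}\big)\le\Gamma_t-\Gamma_s,\tag{2}$$
with equality in the exact version. Since $z\le(1+z)\log(1+z)$ and $\sigma_{t-1}\le\bar\sigma$,
$$\sigma_{t-1}^2(x_t)\le(1+\bar\sigma^2)(\Gamma_t-\Gamma_{t-1}).\tag{3}$$

To order the five statistics, let $M=M_{s,t}$ and consider the unit vector $u=V_s^{-1/2}\phi(x)/\sigma_s(x)$. Then
$$\frac{\sigma_s^2(x)}{\sigma_t^2(x)}=\frac1{\langle u,(I+M)^{-1}u\rangle}\le1+\langle u,Mu\rangle\le1+\|M\|\le1+\operatorname{Tr}M\le\det(I+M).$$
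The first inequality is Jensen's, applied in an eigenbasis of $M$. The quantity $1+\langle u,Mu\rangle$ is the local statistic at $x$.

### A.2 Proof of Lemma 1

Let $v_t=V_s^{-1/2}\psi_t$, so that $\|v_t\|\le\bar\sigma$. The operator $V_s^{-1}-V_{t-1}^{-1}$ is symmetric and vanishes on $\operatorname{Ker}P_t$. For $s<t\le\tau$ we have $1+\|M_{s,t-1}\|\le C$, and so
$$\sigma_s^2(x_t)-\sigma_{t-1}^2(x_t)=\big\langle v_t,M_{s,t-1}(I+M_{s,t-1})^{-1}v_t\big\rangle\ge\frac1C\sum_{s<i<t}\langle v_i,v_t\rangle^2.$$

Let $O$ be the off-diagonal part of the Gram matrix of $v_{s+1},\dots,v_\tau$. The Gram matrix has the same norm as $M_{s,\tau}$, so $C-1<\bar\sigma^2+\|O\|_F$. Summing over $t$,
$$\sum_{t=s+1}^\tau\big(\sigma_s^2(x_t)-\sigma_{t-1}^2(x_t)\big)\ge\frac{\|O\|_F^2}{2C}\ge\frac{(C-1-\bar\sigma^2)^2}{2C}.$$
The claim follows from $\sigma_s^2-\sigma_{t-1}^2\le2\sigma_s(\sigma_s-\sigma_{t-1})$. ∎

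### A.3 Proof of Lemma 2

Let $h=V_i(\theta_s-\theta_{s'})$, so that $\|h\|_{V_i^{-1}}=X$. Set $\zeta_t=\langle V_s^{-1}h,\phi(x_t)\rangle$. Then
$$\mu_s(x_t)-\mu_{s'}(x_t)=\big\langle h,(V_i^{-1}-V_s^{-1})\phi(x_t)\big\rangle+\zeta_t.$$
We have $0\preceq V_i^{-1}-V_s^{-1}\preceq V_i^{-1}$. Cauchy–Schwarz for this positive semi-definite form gives the first claim.

Next, $V_s^{-1}h\in\operatorname{Im}P_s\subseteq\operatorname{Im}P_t$, so $\zeta_t=\langle V_s^{-1}h,\psi_t\rangle$. Therefore
$$\sum_{t=s+1}^\tau\zeta_t^2=\big\langle V_s^{-1/2}h,M_{s,\tau}V_s^{-1/2}h\big\rangle\le\|M_{s,\tau}\|\,\|h\|_{V_s^{-1}}^2\le\|M_{s,\tau}\|\,X^2.\qquad∎$$

## Appendix B: Controlling the Dictionary and the Mean

We use Ville's inequality: a non-negative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. All determinants are of finite-rank perturbations of the identity. We write $\nu_t=\langle f,\phi(x_t)-\psi_t\rangle$ for the bias caused by the projection, so that $y_t=\langle f,\psi_t\rangle+\nu_t+\eta_t$.

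### B.1 The dictionary

**Lemma 4.** *In the sparse version, with probability at least $1-3\delta$,*
$$|\mathcal S_T|\le q(6\gamma_T+1),\qquad\sum_{t\le T}\nu_t^2\le2\lambda F^2,\qquad\Gamma_T\le38\gamma_T+12.$$

*Proof.* Condition on the noise sequence. Then $x_t$ is determined by the coin flips before step $t$. Let $Z_t\in\{0,1\}$ indicate whether $x_t$ is added to the dictionary.

**Bounding the size.** Let $G_t=I+\frac{eq}\lambda\sum_{i\le t}\phi(x_i)\phi(x_i)^\top$. Let $N_t$ be the compression of $G_t$ to $\operatorname{Ker}P_t$, so that $\det N_t\ge1$. Put $z_t=\frac{eq}\lambda\langle r_t,N_{t-1}^{-1}r_t\rangle$.

If $Z_t=0$, then $\det N_t=(1+z_t)\det N_{t-1}$. If $Z_t=1$, then $N_t$ is the compression of $N_{t-1}$ to $r_t^\perp$, and Cramer's rule gives
$$\det N_t=\det N_{t-1}\cdot\langle r_t,N_{t-1}^{-1}r_t\rangle/\|r_t\|^2.$$
Since $\pi_t\le q\|r_t\|^2/\lambda$, the conditional expectation of $e^{Z_t}\det N_t$ is at most $(1+2z_t)\det N_{t-1}$. Moreover,
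$$\langle r_t,N_{t-1}^{-1}r_t\rangle=\max_{v\in\operatorname{Ker}P_{t-1}}\big\{2\langle v,\phi(x_t)\rangle-\langle v,G_{t-1}v\rangle\big\}\le\langle\phi(x_t),G_{t-1}^{-1}\phi(x_t)\rangle.$$
Hence $1+2z_t\le(\det G_t/\det G_{t-1})^2$, and $e^{|\mathcal S_t|}\det N_t/(\det G_t)^2$ is a supermartingale. With probability at least $1-\delta$,
$$|\mathcal S_T|\le2\log\det G_T+\log(1/\delta)\le2eq\gamma_T+q\le q(6\gamma_T+1).$$

**Bounding the bias.** Let $\chi_t\in[0,1]$ be predictable. Since $1-e^{-\chi}\ge\chi/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}\chi_i(\pi_i/2-Z_i)\big)$ is a supermartingale. With probability at least $1-\delta$,
$$\sum_{t\le T}\chi_t\pi_t\le2\sum_{t\le T}\chi_tZ_t+2\log(1/\delta).\tag{4}$$

Take $\chi_t=\langle f,r_t\rangle^2/(F^2\|r_t\|^2)$, with $\chi_t=0$ if $r_t=0$. The residuals of the added candidates are orthogonal, so $\sum_t\chi_tZ_t\le1$. Thus $\sum_t\chi_t\pi_t\le2q$.

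If $Z_t=1$, then $\psi_t=\phi(x_t)$. If $Z_t=0$, then $\pi_t<1$, so $\phi(x_t)-\psi_t=r_t$ has squared norm $\lambda\pi_t/q$. In both cases $\nu_t^2\le\lambda F^2\chi_t\pi_t/q$, which proves the second claim.

**Bounding $\Gamma_T$.** Let $R=\sum_t\|\phi(x_t)-\psi_t\|^2/\lambda$. Applying (4) with $\chi_t=1$ gives
$$R\le\sum_t\pi_t/q\le12\gamma_T+4.$$
By (1) and (2), $\Gamma_T\le\log\det(V_T/\lambda)+R$. We also have
$$\psi_t\psi_t^\top\preceq2\phi(x_t)\phi(x_t)^\top+2(\phi(x_t)-\psi_t)(\phi(x_t)-\psi_t)^\top.$$
Monotonicity and concavity of $\log\det$ then give $\log\det(V_T/\lambda)\le2\gamma_T+2R$. Hence $\Gamma_T\le2\gamma_T+3R\le38\gamma_T+12$. ∎

### B.2 Proof of Lemma 3

Work on the event of Lemma 4, which gives (c). In the exact version no such event is needed, since $\nu_t=0$ and $\Gamma_T=\gamma_T$. The rest is a likelihood-ratio form of the method of mixtures (Abbasi-Yadkori et al., 2011), restarted at each step. Define
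$$L_t(\theta)=\lambda\|\theta\|^2+\sum_{i\le t}(y_i-\langle\theta,\psi_i\rangle)^2,\qquad Q_t=L_t(\theta_t)-\sum_{i\le t}\eta_i^2.$$
Note that $L_t(\theta)=L_t(\theta_t)+\|\theta-\theta_t\|_{V_t}^2$.

**One interval.** Fix $s$, and for $t\ge s$ let
$$H_t=\min_\theta\Big\{\tfrac12\|\theta-\theta_s\|_{V_s}^2+\sum_{s<i\le t}(y_i-\langle\theta,\psi_i\rangle)^2\Big\}.$$
Expanding $L_s(\theta_t)$ around $\theta_s$ gives
$$L_t(\theta_t)-L_s(\theta_s)\ge\tfrac12\|\theta_t-\theta_s\|_{V_s}^2+H_t.\tag{5}$$

Let $\hat y_t$ be the inner product of $\psi_t$ with the minimizer defining $H_{t-1}$. Let $\omega_t=\langle\psi_t,(V_{t-1}-V_s/2)^{-1}\psi_t\rangle$. The recursive least squares identity gives
$$H_t-H_{t-1}=(y_t-\hat y_t)^2/(1+\omega_t).$$
Since $V_{t-1}-V_s/2\succeq V_{t-1}/2$, (1) gives $\log(1+\omega_t)\le2(\Gamma_t-\Gamma_{t-1})$.

Condition on the algorithm's internal randomness. For each $i>s$, take the ratio of the densities of $\mathcal N(\hat y_i,\xi^2(1+\omega_i))$ and $\mathcal N(f(x_i),\xi^2)$ at $y_i$. The product of these ratios up to step $t$ is a martingale with mean one. Its logarithm is
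$$\frac1{2\xi^2}\Big(\sum_{s<i\le t}\eta_i^2-H_t\Big)-\frac12\sum_{s<i\le t}\log(1+\omega_i).$$
By Ville's inequality and (5), with probability at least $1-\delta_s$, for all $t\ge s$,
$$\tfrac12\|\theta_t-\theta_s\|_{V_s}^2\le Q_t-Q_s+2\xi^2\big(\Gamma_t-\Gamma_s+\log(1/\delta_s)\big).\tag{6}$$
We take $\delta_0=\delta$, and $\delta_s=\delta/T$ for $1\le s\le T$.

**The range of $Q_t$.** Since $Q_0=0$, inequality (6) with $s=0$ gives
$$-Q_t\le2\xi^2\big(\Gamma_t+\log(1/\delta)\big).$$
Ville's inequality, applied to $\exp\big(\sum_{i\le t}(2\nu_i\eta_i-\nu_i^2)/(2\xi^2)\big)$, shows that with probability at least $1-\delta$, for all $t\le T$,
$$\|f-\theta_t\|_{V_t}^2+Q_t=\lambda\|f\|^2+\sum_{i\le t}(\nu_i^2+2\nu_i\eta_i)\le5\lambda F^2+2\xi^2\log(1/\delta).$$
We have $\beta_t^2\ge5\lambda F^2+4\xi^2(\Gamma_t+\log(1/\delta))$. The last two displays therefore give (a), and also $Q_t-Q_s\le\beta_s^2$ for all $s,t\le T$.

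**Telescoping.** Summing (6) over consecutive pairs bounds the left side of (b) by
$$2\beta_{s_1}^2+4\xi^2\Gamma_{s_n}+4\xi^2n\log(T/\delta).$$
This proves (b). The total failure probability is at most $3\delta+2\delta+\delta$. ∎

## Appendix C: Proofs from Section 3

Both proofs are deterministic on the event of Lemma 3.

### C.1 Batch analysis (proof of Theorem 1)

Let $c=(C-1-\bar\sigma^2)^2/(8C)$, and let $J$ be the smallest positive integer with $T\bar\sigma^24^{-J}\le c$. Set
$$\Lambda=\frac{5CJ}c,\qquad W=3J+\frac{\log(T/\delta)}{2\log C}.$$
Since $c\le C/8$, we have $\Lambda\ge40$ and $\Lambda\ge2+4CJ/c$.

**Heads of batches.** Every batch, except possibly the last, is closed by the rule. Let $b$ be a closed batch that starts after step $s_b$. The rule is of local type, so the batch contains a first step $\tau_b$ with $1+\|M_{s_b,\tau_b}\|>C$. We call $I_b=\{s_b+1,\dots,\tau_b\}$ the *head* of the batch. By the choice of $\tau_b$,
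$$V_{t-1}\preceq CV_{s_b}\ \text{ for }t\in I_b,\qquad\|M_{s_b,\tau_b}\|\le C-1+\bar\sigma^2\le2C.\tag{7}$$

For $t\in I_b$, define
$$p_t=\sigma_{s_b}(x_t),\qquad\Delta_t=p_t-\sigma_{t-1}(x_t),\qquad\ell_t=\mu_{s_b}(x_t)+\alpha_{s_b}\sigma_{t-1}(x_t).$$
Thus $\ell_t$ is the maximum of the UCB at step $t$. Let $m_b=\sum_{t\in I_b}p_t^2$. Lemma 1 gives
$$m_b\ge\sum_{t\in I_b}p_t\Delta_t\ge2c.$$
By (7) and $a\ge\sqrt C$, we have $\alpha_{s_b}\sigma_{t-1}\ge\beta_{s_b}\sigma_{s_b}$ on all of $\mathcal A$. Lemma 3(a) then gives
$$f^\star\le\ell_t\le f^\star+2\alpha_{s_b}p_t.\tag{8}$$
Finally, a closed batch increases $\Gamma$ by more than $\log C$, by (2). It also increases $\Gamma$ by at least $m_b/C^2$, by (3) and (7).

**Assigning a scale to each batch.** For $1\le j\le J$, let $\bar p_j=2^{1-j}\bar\sigma$ and
$$I_{b,j}=\{t\in I_b:\bar p_j/2<p_t\le\bar p_j\},\qquad m_{b,j}=\sum_{t\in I_{b,j}}p_t^2,\qquad D_{b,j}=\sum_{t\in I_{b,j}}p_t\Delta_t.$$
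The steps of $I_b$ that lie in none of these sets contribute at most $T\bar\sigma^24^{-J}\le c$ to $\sum_tp_t\Delta_t$. Hence $\sum_jD_{b,j}\ge c$, and some $j$ satisfies
$$D_{b,j}\ge\frac c2\Big(\frac1J+\frac{m_{b,j}}{m_b}\Big),\tag{9}$$
because the right sides sum to at most $c$. Fix one such $j$ and call it the *scale* of $b$. The set $I_{b,j}$ is then non-empty.

**Phases.** For $g\in\{\Gamma_T,\Gamma_T/2,\Gamma_T/4,\dots\}$, *phase $g$* consists of the closed batches with $g/2<\Gamma_{s_b}\le g$. Every closed batch but the first belongs to a phase, and a non-empty phase has $g>\log C$.

Fix a non-empty phase, and let $\mathcal B$ be the set of its batches other than the last. Together they increase $\Gamma$ by at most $g/2$, so
$$|\mathcal B|\le\frac g{2\log C},\qquad\sum_{b\in\mathcal B}m_b\le\frac{C^2g}2.\tag{10}$$
Let $\bar\beta$ be the confidence width with $g$ in place of $\Gamma_t$, and let $\bar\alpha=a\bar\beta$. Then $\bar\beta^2\ge4\xi^2g$, and $\bar\alpha/2\le\alpha_{s_b}\le\bar\alpha$ throughout the phase.

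The batches of $\mathcal B$ with a given scale, taken in order of time, form a *chain*. Let $\mathcal B'$ be the set of batches that are not first in their chain. For $b\in\mathcal B'$ with predecessor $b^-$ in its chain, define
$$w_b=\|\theta_{s_b}-\theta_{s_{b^-}}\|_{V_{s_{b^-}}}\big/\bar\beta.$$
There are at most $J$ chains. Applying Lemma 3(b) to each of them, and then (10),
$$\sum_{b\in\mathcal B'}w_b^2\le3J+\frac{|\mathcal B|\log(T/\delta)}g\le W.\tag{11}$$

**One link of a chain.** Let $b\in\mathcal B'$ have scale $j$. Write $s=s_b$, $s'=s_{b^-}$, $\alpha=\alpha_s$, $\alpha'=\alpha_{s'}$ and $w=w_b$, and note that $\alpha\ge\alpha'$. We claim that for every $t'\in I_{b^-}$ there is $t\in I_{b,j}$ with
$$\ell_t-\ell_{t'}\le\bar\alpha\,p_t\Big(\frac{\alpha-\alpha'}{\bar\alpha}+\Lambda w^2-\frac c{8m_b}\Big).\tag{12}$$

If $w>1/2$, the parenthesis is at least $10-1/16$, and (12) follows from (8).

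Assume now $w\le1/2$. Apply Lemma 2 with $i=t'-1$. By (7),
$$X\le\sqrt C\,\bar\beta w\le\bar\alpha w\le\alpha',\qquad\sum_{t\in I_b}\zeta_t^2\le2C\bar\alpha^2w^2.$$
Let $t\in I_{b,j}$ and $\sigma'=\sigma_{t'-1}(x_t)\ge p_t$. The candidate $x_t$ was available at step $t'$, so $\ell_{t'}\ge\mu_{s'}(x_t)+\alpha'\sigma'$. Therefore
$$\ell_t-\ell_{t'}\le X\sqrt{\sigma'^2-p_t^2}-\alpha'\sigma'+\zeta_t+\alpha(p_t-\Delta_t).$$
By Cauchy–Schwarz in $\mathbb R^2$,
$$X\sqrt{\sigma'^2-p_t^2}+p_t\sqrt{\alpha'^2-X^2}\le\alpha'\sigma'.$$
Also $\sqrt{\alpha'^2-X^2}\ge\alpha'-X^2/\alpha'\ge\alpha'-2\bar\alpha w^2$. Using $\alpha\ge\bar\alpha/2$, we obtain
$$\ell_t-\ell_{t'}\le(\alpha-\alpha'+2\bar\alpha w^2)\,p_t+\zeta_t-\tfrac{\bar\alpha}2\Delta_t.$$

Divide by $\bar\alpha p_t$, and average over $t\in I_{b,j}$ with weights $p_t^2/m_{b,j}$. Bounding $\sum_tp_t\zeta_t$ by Cauchy–Schwarz, the average is at most
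$$\frac{\alpha-\alpha'}{\bar\alpha}+2w^2+w\sqrt{\frac{2C}{m_{b,j}}}-\frac{D_{b,j}}{2m_{b,j}}\ \le\ \frac{\alpha-\alpha'}{\bar\alpha}+2w^2+\frac{2Cw^2}{D_{b,j}}-\frac{D_{b,j}}{4m_{b,j}},$$
where we used the AM–GM inequality. By (9), $D_{b,j}\ge c/(2J)$ and $D_{b,j}/m_{b,j}\ge c/(2m_b)$. So the average is at most the parenthesis in (12). Some $t$ does at least as well as the average, which proves the claim.

**Summing along a chain.** Consider the chain of scale $j$. Choose any step of $I_{b,j}$ in its first batch $b$, and use (12) repeatedly to choose a step in each later batch. Every chosen step has $\bar p_j/2<p_t\le\bar p_j$. Each link therefore changes $\ell$ by at most
$$\bar\alpha\,\bar p_j\Big(\frac{\alpha_{s_b}-\alpha_{s_{b^-}}}{\bar\alpha}+\Lambda w_b^2-\frac c{16m_b}\Big).$$
By (8), the changes sum to at least $-2\bar\alpha\bar p_j$. The first terms in the parentheses telescope to at most $1$. Adding up the chains and using (11),
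$$\frac c{16}\sum_{b\in\mathcal B'}\frac1{m_b}\le3J+\Lambda W\le2\Lambda W.$$

**Counting the batches.** By Cauchy–Schwarz and (10),
$$|\mathcal B'|^2\le\sum_{b\in\mathcal B'}m_b\cdot\sum_{b\in\mathcal B'}\frac1{m_b}\le\frac{C^2g}2\cdot\frac{32\Lambda W}c=\frac{80\,C^3JWg}{c^2}.$$
The phase has at most $|\mathcal B'|+J+1$ batches, and $1\le\sqrt{g/\log C}$. The values $\sqrt g$ sum to at most $4\sqrt{\Gamma_T}$ over all phases. Adding the first and the last batch of the run,
$$B\le2+4\sqrt{\Gamma_T}\,\Big(\frac{9C^{3/2}\sqrt{JW}}c+\frac{J+1}{\sqrt{\log C}}\Big).\tag{13}$$
Both $J$ and $W$ are $O(\log(T/\delta))$, with constants that depend only on $C$ and $\bar\sigma$. Lemma 3(c) completes the proof. ∎

### C.2 Regret and complexity analysis (proof of Theorem 2)

**Regret.** This part is the standard argument for GP-BUCB. Suppose step $t$ belongs to the batch that starts after step $s$. Either $s=t-1$, or the rule did not fire at step $t-1$. In both cases $\sigma_s\le\sqrt C\,\sigma_{t-1}$ on $\mathcal A$.

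Lemma 3(a) then gives $|f-\mu_s|\le\alpha_s\sigma_{t-1}$. Since $x_t$ maximizes the UCB,
$$f^\star-f(x_t)\le2\alpha_s\sigma_{t-1}(x_t)\le2a\beta_{t-1}\sigma_{t-1}(x_t).$$
Summing with Cauchy–Schwarz and (3) bounds $R_T$.

**Complexity.** Let $m=1+|\mathcal S_T|\le1+A$. For each $x\in\mathcal A$, store the coordinates $z(x)$ of $P_t\phi(x)$ in the Gram–Schmidt basis of the dictionary. Store also $V_t^{-1}$, $V_s^{-1}$ and $\sum_{i\le s}y_i\psi_i$ in this basis.

Before the coin flip at step $t$, we compute $\|r_t\|^2=k(x_t,x_t)-\|z(x_t)\|^2$. Adding $x_t$ appends the coordinate $(k(x,x_t)-z(x)^\top z(x_t))/\|r_t\|$ to each $z(x)$, and a diagonal entry $1/\lambda$ to each inverse. This takes $A$ kernel evaluations and $O(Am)$ operations.

At every step, the Sherman–Morrison formula updates $V_t^{-1}$ in $O(m^2)$ operations. All variances and local statistics can then be updated from the inner products of the $z(x)$ with $V_{t-1}^{-1}\psi_t$ and $V_s^{-1}\psi_t$, at cost $O(Am)$. Updating the means costs $O(Am)$ per batch and $O(m)$ per observation. The total is $O(TAm)$, and Lemma 3(c) bounds $m$. ∎

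## Appendix D: Proofs from Section 4

### D.1 Proof of Theorem 3

**The instance.** Let $\rho=1/(16n)$ and $N=\lceil32Cn\rceil$. For $1\le i\le n$, let $v_i=1-4\rho i\ge3/4$. With all the vectors $e_i$ and $g_{ij}$ orthonormal, the candidates are:

- *group $0$:* the vectors $g_{0j}$, for $j\le n^2$;
- *group $i$*, for $1\le i\le n$: the vectors $\sqrt\rho\,e_i+\sqrt{v_i}\,g_{ij}$, for $j\le N$;
- the *probes* $z_i=\sqrt\rho\,e_i$, for $1\le i\le n$.

All have norm at most $1$. Their number, and the dimension, is $d=n^2+nN+n\le33Cn^2$.

Consider the fixed sequence that lists groups $0,1,\dots,n$ in turn, each in tie-breaking order. Along this sequence, $\mu_s(x)$ is a centered Gaussian with variance at most $\xi^2\sigma_s^2(x)\le\xi^2\|x\|^2$. By a union bound, with probability at least $1-2d^2e^{-n/4}$,
$$|\mu_s(x)|\le\xi\|x\|\sqrt{n/2}\quad\text{for all }s\text{ and }x.\tag{14}$$

**The algorithm follows this sequence.** We argue by induction, on the event (14). During group $0$ the spectral statistic is $2<C$. No batch closes, so the mean in use is zero. The unselected members of group $0$ have the largest variance, and the algorithm selects them all.

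Suppose now that the next element $x^\circ$ of the sequence lies in group $i\ge1$. All unselected members of that group have the same UCB. Moreover,
$$\sigma_{t-1}(x^\circ)\ge\sqrt{v_i},\qquad|\mu_s(x^\circ)|=|\mu_s(z_i)|\le\xi/\sqrt{32}.$$
Every other candidate is of one of two kinds.

- A member of a later group has mean $0$ and standard deviation at most $\sqrt{v_i-3\rho}\le\sqrt{v_i}-3\rho/2$.
- A probe or an already selected candidate has mean at most $\xi\sqrt{n/2}$ and standard deviation at most $1/\sqrt2<\sqrt{v_i}-1/7$.

If $s=0$, all means vanish and $x^\circ$ is selected. Otherwise $s\ge n^2$, so $\Gamma_s\ge n^2\log2$ and $\alpha_s\ge2\xi n$. Against the first kind, the advantage of $x^\circ$ in bonus is at least $3\xi/16>\xi/\sqrt{32}$. Against the second kind, it is at least $2\xi n/7>2\xi\sqrt{n/2}$, because $n\ge25$. So $x^\circ$ is again selected.

**Each group closes a batch.** Suppose no batch closes during group $i\ge1$, and let $t$ be the last step of that group. Then $\sigma_s^2(z_i)=\rho$. Each member of the group adds $\rho/(1+v_i)$ to the marginal precision along $e_i$. Hence
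$$\frac{\sigma_s^2(z_i)}{\sigma_t^2(z_i)}=1+\frac{N\rho}{1+v_i}\ge1+\frac{N\rho}2>C.$$
A rule of local type must fire at step $t$, a contradiction. Therefore $B\ge n\ge\sqrt{d/(33C)}$. The theorem follows from $\gamma_T\le d\log(1+T/d)$. ∎

### D.2 Proof of Proposition 1

(i) Consider a batch with steps $s+1,\dots,t$. Under either rule, $\operatorname{Tr}M_{s,t-1}\le C-1$. By (2),
$$\gamma_t-\gamma_s=\log\det(I+M_{s,t})\le\operatorname{Tr}M_{s,t}\le C-1+\bar\sigma^2.$$
Summing over batches gives the claim.

For the other two parts, let $D$ be the number of distinct candidates selected. By orthogonality, $\gamma_T\le D\log(1+T\bar\sigma^2)$.

(ii) During a batch, BBKB uses a fixed projection $P$ on the span of some candidates selected earlier. A selection $x$ affects its UCB only through $P\phi(x)$. If $x$ is selected for the first time, then $P\phi(x)=0$. No UCB changes, and so $x$ is selected again until the batch ends. Each batch thus contains at most one new candidate. Counting BBKB's initial random candidate, $D\le B+1$.

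(iii) The first selection of a candidate divides its variance by $1+\bar\sigma^2>C$, which closes the batch. Hence $D\le B$. ∎
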